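# A Cumulative Two-Level Subspace Method for Smooth Problems with Finitely Many Nonconvex Directions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two-level subspace method of Chen, Wen and Yuan reaches gradient norm $\epsilon$ on nonconvex problems in $O(\epsilon^{-2})$ iterations. We improve this bound when the level set is covered by finitely many balls, on each of which the objective is strongly convex along a subspace of codimension at most $r$. If the search directions are kept instead of discarded, the iteration count becomes $O(\epsilon^{-\min\{2,r/s\}})$ for objectives of class $C^{s+1}$ with $r\ge1$, and $O(\log^{r+1}(1/\epsilon))$ for analytic objectives. The method does not know these subspaces, and the constants depend on the discretization only through a two-level constant of order $H/h$. Each iteration solves one problem on a subspace whose dimension grows by one. The exponent $\min\{2,r/s\}$ is sharp for this method. For the unchanged algorithm we prove the bound $O(\epsilon^{-\min\{2,1+(r-1)/s\}})$ under the same $C^{s+1}$ hypotheses, and we show that its subspace step admits no exponent below one, even for convex polynomials.

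*Mathematics subject classification:* 65K05, 65N55, 90C26.

*Key words:* Nonconvex optimization, Subspace technique, Multilevel method, Iteration complexity.

## 1. Introduction

We study the problem
$$\min_{u\in\mathcal V}\ F(u) \tag{1.1}$$
in a Hilbert space $\mathcal V$, discretized on a fine space $V_h$ that contains a coarse space $V_H$. Since $V_h$ can be arbitrarily large, we look for iteration bounds that do not involve its dimension.

Subspace methods minimize $F$ along a few selected directions [2]. The version that retains every gradient is known as the common-directions or greedy first-order method [3, 4], and its published rates mainly concern convex functions. The role of memory in the strongly convex case is studied in [5].

Multigrid optimization goes back to Nash [6] and was globalized for nonconvex problems in [7, 8]. Mesh-independent rates for convex problems are given in [9, 10], and a recent multilevel Newton method for convex problems in [11]. Coarse corrections are combined with previous steps in [12]. Chen, Wen and Yuan [1] minimize $F$ over $V_H$ augmented by the current point and the current gradient. They prove that the gradients tend to zero, that the rate is R-linear for strongly convex functions, and that $O(\epsilon^{-2})$ iterations suffice in general.

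The exponent 2 is optimal for dimension-free bounds that assume only a Lipschitz gradient [13]. With Lipschitz second or third derivatives, gradient methods attain the exponents $7/4$ and $5/3$ [14], and both are now known to be optimal [15]. Methods using derivatives up to order $p$ attain $(p+1)/p$ [16], also in multilevel form [17], and this too is optimal [13]. All these exponents exceed one. Smaller exponents are available when the whole space has low dimension [18]. The Łojasiewicz inequality gives rates for analytic or definable functions, but for degenerate problems these are powers of the iteration number [19, 20].

The function classes in those lower bounds allow arbitrarily many nonconvex directions. For semilinear elliptic energies the number of such directions is bounded independently of the mesh. We call this number $r$; assumption A.2 below gives the precise, local, definition. For bounded level sets we prove the following.

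1. If the method of [1] keeps its directions, at most $O(\epsilon^{-\min\{2,r/s\}})$ iterates have gradient norm above $\epsilon$ when $F\in C^{s+1}$ and $r\ge1$. The bound is $O(\log^{r+1}(1/\epsilon))$ when $F$ is analytic (Theorem 3.1). For $s>r$ the exponent is less than one, and stationary points may be arbitrarily degenerate.
2. The exponent $\min\{2,r/s\}$ cannot be lowered for this method (Theorem 4.1).
3. The algorithm of [1], without any change, satisfies the bound $O(\epsilon^{-\min\{2,1+(r-1)/s\}})$ for $F\in C^{s+1}$ and $r\ge1$ (Theorem 3.2). Its subspace step admits no exponent below one (Proposition 4.2).

We know of no earlier bounds of these forms. As in [1], one subspace problem counts as one iteration, so the first result does not bound the work inside the subproblems. If the convex directions were known and global, one could instead eliminate them and search a grid in the other $r$ variables, in the spirit of [21]. Our method needs no such knowledge, and we do not claim that it is optimal among all algorithms.

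The proofs draw on several known ideas. The Lyapunov–Schmidt reduction produces an $r$-dimensional manifold of partial minimizers. Its approximation by linear spaces follows reduced basis theory [22, 23], and accumulated subspaces play a related role in eigenvalue optimization [24]. The determinant potential is adapted from bandit optimization [25]. The third result uses Yomdin's quantitative Sard theorem [26]. The main new step is to show that gradients computed at uncontrolled points must exhaust the significant directions of the manifold (Lemmas 3.5 and 3.6).

Section 2 states the method and Section 3 analyzes it. Section 4 treats variational problems and lower bounds, and Section 5 concludes.

## 2. A Cumulative Two-level Subspace Method

### 2.1. Problem statement and notations

Let $\|\cdot\|$ be the norm of $\mathcal V$, and let $V_H\subset V_h\subset\mathcal V$ be finite dimensional. Open balls in $\mathcal V$ are written $B(c,\varrho)$. For a subspace $U$ we put
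$$\|F'(u)\|_U=\sup\{F'(u)v:\ v\in U,\ \|v\|\le1\}.$$
Stationarity is measured by $G(u)=\|F'(u)\|_{V_h}$.

The search direction is computed with a second inner product $(\cdot,\cdot)$ on $V_h$, whose norm is $|\cdot|$. Thus $g(u)\in V_h$ is defined by $(g(u),v)=F'(u)v$ for all $v\in V_h$. Rescaling this inner product does not change the direction of $g(u)$. We choose the scale and a constant $\gamma\ge1$ so that
$$\min_{v_H\in V_H}|v-v_H|\ \le\ \|v\|\ \le\ \gamma|v|\qquad\text{for all } v\in V_h. \tag{2.1}$$
If the two inner products coincide, then $\gamma=1$. For finite elements on quasi-uniform meshes, with the $H^1_0$ norm and the $L^2$ gradient, (2.1) is the usual pair of approximation and inverse inequalities, and $\gamma=O(H/h)$.

We write $g_k=g(u_k)$ and $G_k=G(u_k)$. The quantity to be bounded is
$$N(\epsilon)=\#\{k:\ G_k>\epsilon\}.$$
In particular, some $k\le N(\epsilon)$ has $G_k\le\epsilon$.

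### 2.2. The subspace framework

The coarse step in [1] searches $V_H+\operatorname{span}\{u_k,g_k\}$. We search the sum of all such spaces met so far.

**Algorithm 2.1. Cumulative two-level subspace method**

Choose $\bar u\in V_h$ and $\eta\ge0$. Set $U_0=V_H+\operatorname{span}\{\bar u\}$, and find $u_0\in U_0$ with $F(u_0)\le F(\bar u)$ and $\|F'(u_0)\|_{U_0}\le\eta G_0$.

For $k=0,1,\dots$, as long as $G_k>0$:

1. Set $U_{k+1}=U_k+\operatorname{span}\{g_k\}$.
2. Find $u_{k+1}\in U_{k+1}$ such that
$$F(u_{k+1})\le\min_{t}F(u_k-tg_k),\qquad \|F'(u_{k+1})\|_{U_{k+1}}\le\eta\,G_{k+1}. \tag{2.2}$$

A global minimizer over $U_{k+1}$ satisfies (2.2) with $\eta=0$, and then the method uses no problem constants. Global minimization is not required, however: any stationary point of the subproblem with a low enough value will do. The method stops after at most $\dim V_h$ steps, so the point of the bounds below is their independence of that dimension.

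## 3. Convergence Analysis

### 3.1. Assumptions and properties of the objective

**A.1** (boundedness) $F$ is continuously differentiable. For some $F_0\ge F(u_0)$, the set $\Omega=\{u\in\mathcal V:F(u)\le F_0\}$ has diameter at most $R$, and $F'$ is $L$-Lipschitz on an open convex set $\mathcal O\supset\Omega$.

**A.2** (convexity up to $r$ directions) The balls $B(c_i,\varrho)$, $i=1,\dots,\nu$, cover $\Omega$. Each $B(c_i,3\varrho)$ lies in $\mathcal O$, and $F$ is $C^2$ there. There are $0<m\le L$ and closed subspaces $W_i$ of codimension at most $r$ such that
$$F''(u)[w,w]\ge m\|w\|^2\qquad\text{for } u\in B(c_i,3\varrho),\ w\in W_i .$$

We use one of the following two smoothness assumptions on the balls $B(c_i,3\varrho)$.

**A.3** (finite smoothness) For an integer $s\ge1$, $F$ is $C^{s+1}$ and $\|F^{(j)}\|\le M$ for $2\le j\le s+1$.

**A.4** (analyticity) $F$ is $C^\infty$ and $\|F^{(j)}\|\le j!\,M^j$ for all $j\ge2$.

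Put $\kappa=L/m$. Throughout this section, $C$ denotes constants that depend only on $R,L,m,\varrho,\nu,r,s$ and $M$. They do not depend on $V_h$, $V_H$ or $\gamma$.

In the rest of this subsection A.1–A.2 hold. We fix one ball, with center $c=c_i$, and set $W=W_i\cap V_h$. Let $Z$ be the orthogonal complement of $W$ in $V_h$ for the inner product of $\mathcal V$. Then $\dim Z\le r$.

**Lemma 3.1.** *Let $u\in V_h\cap B(c,5\varrho/2)$, and suppose $a:=\|F'(u)\|_W<m\varrho/2$. Then $(u+W)\cap B(c,3\varrho)$ contains exactly one point $y$ with $\|F'(y)\|_W=0$. With $d=u-y$,*
$$\frac aL\le\|d\|\le\frac am,\qquad F'(u)d\ge\frac{a\|d\|}{\sqrt\kappa},\qquad 0\le F(u)-F(y)\le\frac{a^2}{m}. \tag{3.1}$$

*Proof.* The function $F$ is strongly convex on the convex set $(u+W)\cap B(c,3\varrho)$, which gives uniqueness. Let $y$ minimize $F$ over the points of $u+W$ at distance at most $\varrho/2$ from $u$. Then $F'(y)d\ge0$, so $m\|d\|^2\le F'(u)d\le a\|d\|$. Hence $\|d\|<\varrho/2$, and $y$ is stationary along $W$.

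Let $A$ be the self-adjoint operator on $W$ defined by the form $\int_0^1F''(y+td)\,dt$. Then $mI\le A\le LI$ and $a=\|Ad\|$, which gives the bounds on $\|d\|$. Moreover, $F'(u)d=\langle Ad,d\rangle$ is at least $m\|d\|^2$ and at least $a^2/L$, so it is at least their geometric mean. Convexity gives $F(u)-F(y)\le F'(u)d\le a^2/m$. □

Define the set of partial minimizers
$$\mathcal Y=\{y\in V_h\cap\Omega\cap B(c,2\varrho):\ \|F'(y)\|_W=0\},$$
and let $D\subset Z$ be its orthogonal projection. For $\delta>0$, a maximal $\delta$-separated subset of $D$ has at most $(1+2R/\delta)^r$ points. We call such a subset a $\delta$-net.

Let $y_0\in\mathcal Y$ have projection $z_0$, and let $z\in Z$ satisfy $\|z-z_0\|<\delta_0:=\varrho/(4+4\kappa)$. Lemma 3.1 applies to $u=y_0+z-z_0$, because $\|F'(u)\|_W\le L\delta_0$. It defines a unique point $y(z)\in(z+W)\cap B(c,3\varrho)$ that is stationary along $W$. In particular $\mathcal Y=y(D)$.

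**Lemma 3.2.** *(a) Under* A.3, *the map $y$ is $C^s$ on the $\delta_0$-neighborhood of $D$, and $\|y^{(j)}\|\le C$ for $1\le j\le s$.*

*(b) Under* A.4, *there is $\delta_1\ge1/C$ such that, for every $z_0\in D$, the Taylor polynomial of $y$ at $z_0$ of degree $q$ has error at most $C2^{-q}$ for $\|z-z_0\|\le\delta_1$.*

*Proof.* (a) The derivative along $W$ of the equation $F'(y)|_W=0$ has an inverse of norm at most $1/m$. The implicit function theorem and uniqueness show that $y$ is $C^s$, with $\|y'\|\le1+\kappa$. For $j\ge2$, the derivative $y^{(j)}$ takes values in $W$. Differentiating the equation $j$ times expresses it as this inverse applied to a sum of terms
$$F^{(l+1)}(y)[y^{(j_1)},\dots,y^{(j_l)},\,\cdot\,],\qquad l\ge2,\quad j_1+\dots+j_l=j.$$
Induction on $j$ gives the bounds.

(b) Write $y(z_0+\zeta)=y(z_0)+x$. The Taylor series of $F'$ at $y(z_0)$ converges to $F'$ for $\|x\|<\min\{\varrho,1/M\}$. Solving its linear part for the $W$-component of $x$ turns the equation into
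$$x=T_1\zeta+\sum_{j\ge2}T_j[x,\dots,x],\qquad \|T_1\|\le1+\kappa,\quad \|T_j\|\le(j+1)M^{j+1}/m .$$
This has a formal solution $x=\sum_{l\ge1}x_l(\zeta)$, where $x_l$ is a homogeneous polynomial of degree $l$. By induction, $\|x_l(\zeta)\|\le b_l\|\zeta\|^l$, where $b(t)=\sum_l b_lt^l$ solves the scalar equation
$$b=(1+\kappa)t+m^{-1}\sum_{j\ge2}(j+1)M^{j+1}b^j,\qquad b(0)=0.$$
By the scalar analytic implicit function theorem, we can choose $0<\delta_1<\delta_0/2$ with $b(2\delta_1)<\min\{\varrho,1/M\}$. For $\|\zeta\|\le\delta_1$ the formal series then converges and solves the equation. By uniqueness its sum is $y(z_0+\zeta)-y(z_0)$. The terms of degree above $q$ contribute at most $b(2\delta_1)2^{-q}$. □

**Lemma 3.3.** *There are subspaces $\{0\}=Y_0\subset Y_1\subset\cdots$ of $V_h$ such that*
$$\operatorname{dist}(y-u_0,Y_j)\le R2^{-j}\qquad\text{for all } y\in\mathcal Y,\ j\ge0. \tag{3.2}$$
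*Their dimensions $n_j$, $j\ge1$, satisfy $n_j\le1$ if $r=0$, $n_j\le C2^{jr/s}$ under* A.3 *with $r\ge1$, and $n_j\le Cj^r$ under* A.4.

*Proof.* For $j=0$, (3.2) holds because $y,u_0\in\Omega$. If $r=0$, then $\mathcal Y$ has at most one point $y$, and we take the span of $y-u_0$.

Under A.3, expand $y(\cdot)$ to degree $s-1$ at the points of a $\delta$-net. The error is at most $C\delta^s$, so $\delta=2^{-j/s}/C$ gives the accuracy $R2^{-j}$ with at most $C2^{jr/s}$ vector coefficients. Let $Y_j$ be spanned by these coefficients, $u_0$ and $Y_{j-1}$. The dimensions add up to a geometric sum.

Under A.4, fix one $\delta_1$-net. Let $Y_j$ be spanned by $u_0$ and the Taylor coefficients at its points up to degree $j+j_0$, where $j_0\le C$ is large enough. There are at most $Cj^r$ such coefficients. □

### 3.2. Some properties of the subspace correction

Let $P_k$ be the $(\cdot,\cdot)$-orthogonal projector of $V_h$ onto the orthogonal complement of $U_k$, and let $p_k=P_kg_k$. Since $V_H\subset U_k$, (2.1) gives
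$$|P_kv|\le\|v\|\qquad\text{for all } v\in V_h. \tag{3.3}$$

**Lemma 3.4.** *Suppose that* A.1 *holds and $\eta\le1/(8\gamma)$. Then*
$$|F'(u_k)v-(p_k,v)|\le2\gamma\eta\,G_k\|v\|\quad(v\in V_h),\qquad \tfrac34G_k\le|p_k|\le\gamma G_k, \tag{3.4}$$
$$F(u_k)-F(u_{k+1})\ge\frac{G_k^2}{4\gamma^2L}. \tag{3.5}$$

*Proof.* We have $F'(u_k)P_kv=(p_k,v)$. The vector $v-P_kv$ lies in $U_k$, and its norm is at most $(1+\gamma)\|v\|$ by (2.1) and (3.3). This proves the first inequality. Together with (3.3) it gives $G_k\le|p_k|+G_k/4$. Also, $|p_k|^2=F'(u_k)p_k\le\gamma G_k|p_k|$.

While the segment from $u_k$ to $u_k-tg_k$ stays in $\mathcal O$,
$$F(u_k-tg_k)\le F(u_k)-t|g_k|^2+\tfrac12L\gamma^2t^2|g_k|^2 .$$
Therefore the segment stays in $\Omega$ up to $t=1/(L\gamma^2)$. At that value the decrease is at least $|g_k|^2/(2L\gamma^2)$. Now use $|g_k|\ge|p_k|\ge\frac34G_k$. □

When $G_k>0$, put $e_k=p_k/|p_k|$. These vectors are orthonormal for $(\cdot,\cdot)$, and
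$$P_{k+1}v=P_kv-(e_k,v)e_k. \tag{3.6}$$
The next lemma shows that $e_k$ captures a fixed fraction of what $U_k$ misses of some point of $\mathcal Y$. Set
$$\theta=\frac1{4\gamma\sqrt\kappa},\qquad \epsilon_0=\frac{m\varrho}4.$$

**Lemma 3.5.** *Suppose that* A.1–A.2 *hold and $\eta\le\theta/2$. Fix a ball as in Section 3.1, and consider the indices $k$ with $u_k\in B(c,\varrho)$ and $0<G_k\le\epsilon_0$. For all but at most $4\gamma^2r$ of them, there are $y_k\in\mathcal Y$ and $t_k\ge G_k/(2L)$ such that*
$$|(e_k,y_k-u_0)|\ge\theta t_k,\qquad |P_k(y_k-u_0)|\le t_k. \tag{3.7}$$

*Proof.* Let $\Pi$ be the $(\cdot,\cdot)$-orthogonal projector onto $P_0Z$. By Bessel's inequality, $\sum_k|\Pi e_k|^2\le r$. We discard the indices with $\gamma|\Pi e_k|>1/2$, of which there are at most $4\gamma^2r$.

For any other index and any $z\in Z$, (3.3) and (3.4) give
$$|F'(u_k)z|\le|p_k|\,|(\Pi e_k,P_0z)|+\tfrac14G_k\|z\|\le\tfrac34G_k\|z\|.$$
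Since $V_h$ is the orthogonal sum of $Z$ and $W$, it follows that $\|F'(u_k)\|_W\ge G_k/2$.

Let $y_k$ be the point that Lemma 3.1 associates with $u_k$. Put $d_k=u_k-y_k$ and $t_k=\|d_k\|$. By (3.1), $y_k\in\mathcal Y$ and $t_k\ge G_k/(2L)$. By (3.1) and (3.4),
$$(p_k,d_k)\ge\Big(\frac1{2\sqrt\kappa}-2\gamma\eta\Big)G_kt_k\ge\frac{G_kt_k}{4\sqrt\kappa}.$$
Dividing by $|p_k|\le\gamma G_k$ gives $(e_k,d_k)\ge\theta t_k$. Finally, $u_k-u_0\in U_k$ implies $P_k(y_k-u_0)=-P_kd_k$. As $P_ke_k=e_k$, both inequalities follow, the second by (3.3). □

The points $y_k$ may move arbitrarily within $\mathcal Y$. Nevertheless, (3.7) cannot hold often.

**Lemma 3.6.** *Let the spaces $Y_j$ satisfy (3.2), let $J\ge1$, and put $\sigma=R2^{-J}$. Let $I$ be a set of indices for which (3.7) holds with $y_k\in\mathcal Y$ and $t_k\ge2\sigma/\theta$. Then*
$$\#I\le14\,\theta^{-2}\sum_{j=1}^Jn_j .$$

*Proof.* Let $n=n_J$. Choose a $\mathcal V$-orthonormal basis $\phi_1,\dots,\phi_n$ of $Y_J$ whose first $n_j$ elements span $Y_j$. Define $E:\mathbb R^n\to V_h$ by
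$$E\xi=\sum_i\omega_i\xi_i\phi_i,\qquad \omega_i^2=\sigma^28^{J-j+1}\quad\text{for } n_{j-1}<i\le n_j .$$
Let $y\in\mathcal Y$. By (3.2), the component of $y-u_0$ in $Y_j\ominus Y_{j-1}$ has norm at most $R2^{1-j}=\sigma2^{J-j+1}$. Hence the projection of $y-u_0$ onto $Y_J$ equals $E\xi$, where
$$\xi^\top\xi\le\sum_{j=1}^J2^{-(J-j+1)}\le1,\qquad \|y-u_0-E\xi\|\le\sigma. \tag{3.8}$$

Define symmetric matrices $S_k$ and vectors $a_k\in\mathbb R^n$ by
$$\xi^\top S_k\xi=\sigma^2\xi^\top\xi+|P_kE\xi|^2,\qquad a_k^\top\xi=(e_k,E\xi).$$
By (3.6), $S_{k+1}=S_k-a_ka_k^\top$. Thus, for every $k$,
$$\det S_{k+1}=(1-a_k^\top S_k^{-1}a_k)\det S_k\le\det S_k .$$

For $k\in I$, take the vector $\xi$ that (3.8) associates with $y_k$. Since $\sigma\le\theta t_k/2\le t_k/8$, the bounds (3.3), (3.7) and (3.8) give
$$|a_k^\top\xi|\ge\theta t_k/2,\qquad \xi^\top S_k\xi\le\sigma^2+(t_k+\sigma)^2\le\tfrac32t_k^2 .$$
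By the Cauchy–Schwarz inequality,
$$a_k^\top S_k^{-1}a_k\ge\frac{(a_k^\top\xi)^2}{\xi^\top S_k\xi}\ge\frac{\theta^2}6 .$$
Each index in $I$ therefore lowers $\log\det S_k$ by at least $\theta^2/6$.

We always have $\det S_k\ge\sigma^{2n}$. By Hadamard's inequality and (3.3), $\det S_0\le\prod_i(\sigma^2+\omega_i^2)$. Consequently,
$$\frac{\theta^2}{6}\,\#I\le\sum_{j=1}^J(n_j-n_{j-1})\log\big(1+8^{J-j+1}\big)\le(\log9)\sum_{j=1}^Jn_j .$$
The claim follows from $6\log9<14$. □

### 3.3. Convergence properties and complexity

**Theorem 3.1.** *Let $\{u_k\}$ be generated by Algorithm 2.1, and let $0<\epsilon\le1$.*

*(i) Under* A.1 *and $\eta\le1/(8\gamma)$, we have $N(\epsilon)\le2\gamma^2L^2R^2\epsilon^{-2}$.*

*Suppose now that* A.1–A.2 *hold and $\eta\le1/(8\gamma\sqrt\kappa)$.*

*(ii) Under* A.3 *with $r\ge1$,*
$$N(\epsilon)\le C\gamma^2(\gamma/\epsilon)^{r/s}.$$

*(iii) Under* A.4, *or if $r=0$,*
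$$N(\epsilon)\le C\gamma^2\log^{r+1}(2\gamma/\epsilon).$$

*The constant $C$ depends only on $R,L,m,\varrho,\nu,r,s$ and $M$.*

*Proof.* The minimizer of $F$ over $V_h$ lies in $\Omega$, so $F(u_0)-\min_{V_h}F\le LR^2/2$. Summing (3.5) proves (i).

By (i), at most $C\gamma^2$ indices have $G_k>\epsilon_0$. It remains to count, for each of the $\nu$ balls, the indices with $u_k\in B(c_i,\varrho)$ and $\epsilon<G_k\le\epsilon_0$. Let $J\ge1$ be the least integer with
$$2^J\ge16\gamma\sqrt\kappa\,LR/\epsilon .$$
Apart from $4\gamma^2r$ exceptions, Lemma 3.5 gives (3.7) with $t_k>\epsilon/(2L)\ge2\sigma/\theta$. By Lemma 3.6, the number of these indices is at most
$$4\gamma^2r+224\,\gamma^2\kappa\sum_{j=1}^Jn_j .$$
By Lemma 3.3, the sum is at most $C2^{Jr/s}$ in case (ii) and at most $CJ^{r+1}$ in case (iii). Since $2^J\le C\gamma/\epsilon$, the proof is complete. □

Part (i) retains the nonconvex bound of [1]. The R-linear rate is retained as well: if $F$ is $m$-strongly convex, (3.5) shows that $F(u_k)-\min_{V_h}F$ contracts by the factor $1-1/(2\gamma^2\kappa)$.

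We turn to methods without memory. We use the following theorem of Yomdin [26].

*There is an integer $N_0=N_0(r,s)$ with this property. If $Q$ is a polynomial of degree at most $s$ in at most $r$ variables and $t>0$, then the values of $Q$ at the points of a ball of radius $\delta$ where $\|\nabla Q\|\le t$ can be covered by $N_0$ intervals of length $t\delta$.*

**Theorem 3.2.** *Suppose that* A.1–A.3 *hold with $r\ge1$. Let $\{u_k\}\subset V_h$ be any sequence such that, for some $\mu>0$,*
$$F(u_k)-F(u_{k+1})\ge\mu\,G_k^2\qquad\text{for all } k. \tag{3.9}$$
*Then, for $0<\epsilon\le1$,*
$$N(\epsilon)\le C(1+\mu^{-1})\,\epsilon^{-\min\{2,\,1+(r-1)/s\}}.$$

*Proof.* Summing (3.9) gives $N(\epsilon)\le C\mu^{-1}\epsilon^{-2}$. This also bounds by $C/\mu$ the number of indices with $G_k>t_0:=\min\{1,\epsilon_0,(\delta_0/2)^s\}$.

Fix $0<t\le t_0$ and one ball. We count the indices with $u_k\in B(c,\varrho)$ and $t/2<G_k\le t$. Put $\delta=t^{1/s}$, so that $t\le\delta<\delta_0$, and let $\psi(z)=F(y(z))$. For $\zeta\in Z$ we have $\psi'(z)\zeta=F'(y(z))\zeta$. By Lemma 3.2(a), $\psi$ is therefore $C^{s+1}$ with $\|\psi^{(s+1)}\|\le C$.

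Let $z_k$ be the projection of $u_k$ onto $Z$. By Lemma 3.1, $z_k\in D$ and
$$\|\nabla\psi(z_k)\|\le(1+\kappa)t,\qquad |F(u_k)-\psi(z_k)|\le t^2/m .$$
Each $z_k$ is within distance $\delta$ of a point of a fixed $\delta$-net. Let $Q$ be the Taylor polynomial of $\psi$ of degree $s$ at that point. Then
$$\|\nabla Q(z_k)\|\le Ct,\qquad |F(u_k)-Q(z_k)|\le Ct\delta .$$
By Yomdin's theorem, the values $F(u_k)$ under consideration lie in at most $C\delta^{-r}$ intervals of length $Ct\delta$. By (3.9), these values are at least $\mu t^2/4$ apart. Their number is therefore at most
$$C\delta^{-r}\Big(1+\frac{\delta}{\mu t}\Big)\le C(1+\mu^{-1})\,t^{-1-(r-1)/s}.$$
Now sum over the balls and over $t=2^{-j}t_0>\epsilon$. □

Inequality (3.9) is established for Algorithm 2.2 of [1] in the proof of its Theorem 3.1, with $\mathcal V=V_h=\mathbb R^{n_h}$. In finite dimension A.2 can always be met with $W_i=\{0\}$. Hence, on every $C^\infty$ objective satisfying the hypotheses of [1], that algorithm needs $O(\epsilon^{-1-\alpha})$ iterations for every $\alpha>0$. In this general case the constant also depends on $n_h$.

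## 4. Examples and Lower Bounds

### 4.1. Variational problems

Let $\mathcal D\subset\mathbb R^d$, $d\le3$, be a bounded polyhedral domain. Let $\mathcal V=H_0^1(\mathcal D;\mathbb R^q)$ with $\|u\|=\|\nabla u\|_{L^2}$, and consider
$$F(u)=\int_{\mathcal D}\tfrac12|\nabla u|^2+\Psi(u)-f\cdot u\ dx,\qquad f\in L^2. \tag{4.1}$$
Here $\Psi$ is a polynomial of degree at most four that is bounded below and satisfies $\Psi''\ge-aI$ for some $a>0$. The Ginzburg–Landau potential is an example. We use nested conforming linear elements on uniformly shape-regular, quasi-uniform meshes of sizes $h\le H$, and the $L^2$ gradient.

**Proposition 4.1.** *For (4.1), Algorithm 2.1 with $\eta=0$ and $F(u_0)\le F_0$ satisfies*
$$N(\epsilon)\le C\,(H/h)^2\log^{r+1}\!\big(2H/(h\epsilon)\big),\qquad 0<\epsilon\le1,$$
*with $C$ independent of $h$, $H$ and $\epsilon$, in each of the following cases.*

*(a) $F_0$ is any fixed level, and $r$ is $q$ times the number of Dirichlet eigenvalues of $-\Delta$ below $2a$.*

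*(b) $F_0=\inf F+\beta$ for a sufficiently small fixed $\beta>0$, and $r$ is the largest dimension of $\ker F''(u^*)$ over the global minimizers $u^*$.*

*Proof.* Since $H_0^1\subset L^4$, $F$ is a continuous coercive polynomial on $\mathcal V$. Thus A.1 and A.4 hold on any sufficiently large ball. By Theorem 3.1(iii), it suffices to check A.2.

For (a), use one ball and the closed span $W_1$ of the eigenfunctions with eigenvalue at least $2a$. On $W_1$ we have $F''(u)[w,w]\ge\|w\|^2-a\|w\|_{L^2}^2\ge\frac12\|w\|^2$.

For (b), note that the embedding into $L^4$ is compact. Every minimizing sequence has a weakly convergent subsequence along which the lower-order terms converge. The norms then converge too, so the subsequence converges strongly. Hence the set $\mathcal K$ of minimizers is compact, and each of its neighborhoods contains $\Omega$ when $\beta$ is small.

At $u^*\in\mathcal K$, the Hessian is nonnegative and is a compact perturbation of the identity. It is therefore coercive on the orthogonal complement of its kernel. By continuity, $F''$ stays coercive on that complement throughout a ball about $u^*$. Compactness of $\mathcal K$ gives $m,\varrho>0$ such that every ball $B(c,3\varrho)$ with $c\in\mathcal K$ has the property in A.2. Finitely many of the balls $B(c,\varrho)$ cover $\mathcal K$, and so they cover $\Omega$ for small $\beta$. □

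Case (b) applies for all sufficiently small $H$ if the first subproblem is solved globally, because $\min_{V_H}F\to\inf F$. Integrands that are nonconvex in $\nabla u$, such as the third test problem of [1], are not covered by this proposition.

### 4.2. Lower bounds

In this subsection $\mathcal V=V_h$ is Euclidean and the two inner products coincide. The first construction uses nested bumps in the manner of Whitney [27].

**Theorem 4.1.** *Let $r,s\ge1$ be integers and let $0<\tau<\min\{2,r/s\}$. There are $c_0>0$ and fixed constants in* A.1–A.3 *with the following property. For a sequence $\epsilon\to0$, there are problems satisfying these assumptions on which Algorithm 2.1, with every subproblem solved globally, has $G_k=\epsilon$ for all $0\le k\le c_0\epsilon^{-\tau}$.*

*Proof.* Choose $\beta>s$ with $\tau\beta<r$. Take $\lambda>0$ so small that $K=\lceil\lambda^{-\tau\beta}\rceil$ satisfies $2\le K\le\lambda^{-2\beta}$ and that $K+1$ disjoint closed balls of radius $\lambda$ fit inside a ball of radius $1/2$ in $\mathbb R^r$.

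*The tree.* Number the nodes of the complete $K$-ary tree of depth $n$ as $0,\dots,T$ in depth-first preorder. Let $\pi(i)$ be the parent of node $i$, and let $\delta_i=\lambda^{l}$ if $i$ has depth $l$.

Node $i$ owns a ball of radius $\delta_i$ in $\mathbb R^r$, and the root owns the unit ball. The concentric ball of half the radius contains disjoint balls of radius $\lambda\delta_i$: one for each child, and one more, which we call the site of $i$.

Fix a smooth function with values in $[0,1]$, supported in the open unit ball and equal to one on the half ball. Let $\chi_i$ and $\omega_i$ be its rescalings to the ball and to the site of $i$. Fix also a smooth function $S:\mathbb R\to\mathbb R$ that is bounded together with each of its derivatives and satisfies $S(t)=t$ on $[-1,1]$. Choose $0<a\le1$ with $a\sup|S''|\le1/2$, and put
$$a_i=a\delta_i^\beta,\qquad \epsilon=\frac{a\lambda^{\beta n}}{\sqrt{8K}},\qquad h_i=\tfrac12a_i^2-2\epsilon^2\big(i-\pi(i)\big).$$
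If $i$ has depth $l\ge1$, the subtree rooted at $\pi(i)$ has at most $2K^{n-l+1}$ nodes. Since $K\le\lambda^{-2\beta}$,
$$\tfrac12a_i^2\ge2\epsilon^2\cdot\#\{\text{nodes in the subtree rooted at }\pi(i)\}. \tag{4.2}$$
In particular, $0\le h_i\le a_i^2/2$.

*The function.* Let $\varphi\ge0$ be a fixed smooth coercive function on $\mathbb R^r$ that vanishes on the unit ball. For $(z,w)\in\mathbb R^r\times\mathbb R^{T+1}$, define
$$F=\varphi(z)+\tfrac12\|w\|^2+\sum_{i=1}^T\Big[h_i\chi_i^2-a_i\chi_i\delta_iS\Big(\frac{w_i}{\delta_i}\Big)\Big]-\sum_{i=0}^T\Big[\epsilon^2\omega_i^2+\epsilon\,\omega_i\delta_iS\Big(\frac{w_{i+1}}{\delta_i}\Big)\Big].$$
Take $V_H=\mathbb R^r\times\{0\}$ and $\bar u=0$.

The derivatives of order $0$ to $s+1$ of the terms belonging to node $i$ are $O(\delta_i^{\beta-s})$. At any point at most one node of each depth contributes. Both sums therefore have $C^{s+1}$ norms bounded independently of $n$.

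The supports of $\chi_i$ and $\omega_{i-1}$ are disjoint. Hence, for fixed $z$, the variable $w_i$ enters only through a term $\frac12w_i^2-b\,\delta S(w_i/\delta)$ with $0\le b\le a\delta$. This term has second derivative at least $1/2$ and minimum $-b^2/2$. Thus A.1–A.3 hold uniformly in $n$, with one ball, $W_1=\{0\}\times\mathbb R^{T+1}$ and $m=1/2$.

*The iterates.* Suppose that $k\le T$ and that $U_k$ is spanned by $V_H$ and the coordinates $w_1,\dots,w_k$. This is true for $k=0$. Minimizing over these coordinates leaves the function
$$\varphi+\sum_{i=1}^T\Big(h_i-\tfrac12a_i^2\mathbf 1_{i\le k}\Big)\chi_i^2-\epsilon^2\sum_{i=0}^T\Big(1+\tfrac12\mathbf 1_{i<k}\Big)\omega_i^2. \tag{4.3}$$
On the site of node $i$, the first sum telescopes to
$$v_i=-2\epsilon^2i+\tfrac12\sum_ja_j^2,$$
where $j$ runs over the nodes with $j>k$ on the path from the root to $i$. At every other point, the first sum is a convex combination of the numbers $v_i$.

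We have $v_k=-2k\epsilon^2$, and we claim that $v_i\ge v_k+2\epsilon^2$ for $i\ne k$. This is clear for $i<k$. For $i>k$, let $j$ be the first node on the path with $j>k$. Then $\pi(j)\le k<i$, so the subtree rooted at $\pi(j)$ contains at least $i-k+1$ nodes. The claim follows from (4.2).

Consequently, the global minimizers of (4.3) are exactly the points with $\omega_k=1$. At such a point, $\chi_i=0$ for all $i>k$. The gradient of $F$ at $u_k$ is therefore $-\epsilon$ times the coordinate vector of $w_{k+1}$. This proves $G_k=\epsilon$ and continues the induction.

Finally, $T\ge K^n\ge\lambda^{-\tau\beta n}=\big(a/(\sqrt{8K}\,\epsilon)\big)^\tau$. □

The last example shows that Theorem 3.1 fails if the directions are discarded.

**Proposition 4.2.** *Let $p\ge2$ be an integer. For every sufficiently small $\epsilon>0$ there is a convex polynomial, satisfying* A.1, A.2 *and* A.4 *with $r=1$ and constants depending only on $p$, on which exact minimization over $V_H+\operatorname{span}\{u_k,g_k\}$ needs at least $c_p\,\epsilon^{-1+1/(2p-1)}$ steps to reach $G_k\le\epsilon$, where $c_p>0$.*

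*Proof.* On $\mathbb R^4$, let $V_H$ be the first coordinate axis, and define
$$F=\tfrac12x_1^2+\tfrac12(x_2-T)^2+\phi(a,b),\qquad \phi=\tfrac12(a-b)^2+\tfrac1{2p}(a+b)^{2p}.$$
Start at $(0,T,a_0,b_0)$, where $a_0+b_0=1/2$ and $b_0-a_0=2^{1-2p}$. The assumptions hold with $W_1=\{a+b=0\}$, uniformly in $T$.

Fix $k$ and let $T\to\infty$. The direction of $u_k$ tends to the $x_2$-axis. By strict convexity, coercivity and induction on $k$, we get $x_{2,k}-T\to0$, and $(a_k,b_k)$ tends to the $k$th iterate of steepest descent on $\phi$ with exact line search.

Those iterates minimize $\phi$ alternately in $b$ and in $a$. The sums $\sigma_k=a_k+b_k$ satisfy
$$\sigma_{k+1}+\sigma_{k+1}^{2p-1}=\sigma_k-\sigma_k^{2p-1},\qquad \|\nabla\phi(a_k,b_k)\|=2\sigma_k^{2p-1}.$$
Thus $\sigma_k>\sigma_{k+1}\ge\sigma_k-2\sigma_k^{2p-1}>0$, and $\sigma_k^{2-2p}$ increases by a bounded amount at each step. The gradient norm is therefore at least a positive multiple of $(k+1)^{-(2p-1)/(2p-2)}$. Choosing $T$ large enough for the given $\epsilon$ proves the claim. □

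## 5. Conclusion and Future Work

For problems that are strongly convex up to $r$ directions, retaining the search directions lowers the $O(\epsilon^{-2})$ bound of the two-level subspace method to $O(\epsilon^{-r/s})$ when $F\in C^{s+1}$ and $1\le r<2s$, and to a power of $\log(1/\epsilon)$ when $F$ is analytic. These bounds are mesh independent for fixed $H/h$. The original algorithm is also faster on sufficiently smooth problems than was known, but its subspace step cannot have an exponent below one.

The constants can grow exponentially with $r$, and we have not tested the method numerically. It remains open whether the power $r+1$ of the logarithm and the exponent in Theorem 3.2 for $r\ge2$ are sharp, and how much of the gain survives when only a bounded number of directions is stored.
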